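# Partitioning Arbitrary Data for Distributed Regression: Gaussian Regressors Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of a linear regression problem are spread over a network, the generalization error depends on the partitioning. Existing analyses fix the partitioning and assume a distribution for the data. Here the data matrix is arbitrary and the partitioning is chosen from it. We prove that the Marchenko–Pastur prediction for the average inverse of the local Gram matrices can be achieved on every matrix, as an upper bound in the positive semi-definite order. The loss vanishes as the number of nodes $K$ grows and does not depend on the dimensions. Consequently, if every feature has leverage at most $\delta$ and $K\delta$ is bounded away from one from below, then some equal-size partitioning gives CoCoA a worst-case generalization error of at most $(1+o(1))/(1-K\delta)$. On Gaussian data, no overparameterized partitioning does better. We also give a polynomial-time partitioning algorithm for $K$ at least polylogarithmic in the number of observations.

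**Index Terms:** Distributed learning, generalization error, feature partitioning, Marchenko–Pastur law, Kadison–Singer problem.

## I. Introduction

Many distributed learning methods solve a least-squares problem at each node and average the results. Their accuracy is governed by the average of the inverses of the local Gram matrices. One poorly conditioned node can dominate this average.

Hellkvist, Özçelikkale and Ahlén [1] studied this effect for CoCoA [2], with $p$ features split over $K$ nodes that share $n$ observations. They bounded the generalization error for Gaussian and sub-gaussian regressors, and showed that it can be very large when a node holds about $n$ features. They observed the same peak on image data and gave guidelines for the sizes of the blocks. Related formulas are known for continual learning [3] and for averaging over partitioned samples [4]. These results assume random data.

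For a given dataset, the block sizes do not determine the outcome. Suppose the data matrix consists of $2K$ copies of the $n\times n$ identity. An equal split gives each node $2n$ features, far from the peak. Yet a random equal split has singular blocks with high probability for large $n$, while another split has perfectly conditioned blocks. We therefore ask what the best partitioning can guarantee when nothing is assumed about the origin of the data.

For a single block, sharp answers are known. Barrier methods [5] and determinantal sampling [6], [7] select a subset whose inverse Gram matrix obeys a Gaussian-type bound. Independent subsets of this kind have been used for distributed averaging [8], but they overlap.

Disjoint blocks lead to the Kadison–Singer problem. Let $\delta$ be the largest leverage of a feature. Marcus, Spielman and Srivastava [9] found a partitioning in which every whitened local Gram matrix has norm at most $(K^{-1/2}+\sqrt\delta)^2$. Regression needs the lower end of the spectrum. Lower bounds are known for two blocks when $\delta<1/4$ [10], [11], and by repeated halving when $K\delta$ is below a small constant [12], [13]. Halving can now be done in polynomial time [14], [15]. These bounds lose constant factors, whereas the peak of [1] is at $K\delta=1$. Matroid methods reach that point, but give no control of the conditioning [16].

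Our contributions are as follows.

- We prove a one-sided Marchenko–Pastur law for deterministic data (Theorem 1). It holds for every matrix and every symmetric regularizer. Without regularization, the blocks can have equal sizes (Theorem 2).
- We show that adapting the partitioning does not improve this law for Gaussian data (Theorem 3). This determines the asymptotic worst-case error of optimally partitioned, overparameterized CoCoA.
- We give an efficient randomized algorithm with a similar spectral guarantee (Theorem 4).

Sections II and III state the problem and reduce it to a matrix inequality. Sections IV and V treat arbitrary and Gaussian regressors. Section VI gives the algorithm, and Sections VII and VIII discuss the results. The longer proofs are in Section IX.

**Notation:** We write $[p]=\{1,\dots,p\}$, $A^+$ for the pseudoinverse, $\succeq$ for the positive semi-definite order, and $\|\cdot\|$ for the Euclidean or spectral norm. The $b\times b$ all-ones matrix is $J_b$, and $e_k$ is a standard basis vector.

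## II. Problem Statement

The training data satisfy $y=Ax+w$, where $A\in\mathbb R^{n\times p}$ is a fixed matrix and $w$ is an arbitrary disturbance. If test regressors have second moment matrix $\Sigma$, the generalization error of an estimate $\hat x$ is
$$\kappa(\hat x)=(x-\hat x)^T\Sigma(x-\hat x).$$
The centralized estimate is $\hat x_C=A^+y$.

Let $h_1,\dots,h_p\in\mathbb R^n$ be the columns of $A$, and put $S(R)=\sum_{i\in R}h_ih_i^T$ for $R\subseteq[p]$. A partitioning $I_1,\dots,I_K$ of $[p]$, with $K\ge2$, gives node $k$ the submatrix $A_k$ with columns in $I_k$. Its Gram matrix is $S_k=A_kA_k^T=S(I_k)$. The partitioning is *balanced* if every $|I_k|$ equals $\lfloor p/K\rfloor$ or $\lceil p/K\rceil$. It may depend on $A$, but not on $x$ or $y$.

When $A$ has rank $n$, its largest leverage is
$$\delta=\delta(A)=\max_i h_i^T(AA^T)^{-1}h_i .$$
The leverages sum to $n$. If they are all equal, $K\delta$ is the number of observations divided by the average number of features per node.

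## III. Generalization Error with CoCoA

We use unregularized CoCoA with the parameters of [1]. Starting from zero, node $k$ iterates
$$\hat x_k^{t+1}=\hat x_k^t+\tfrac1K A_k^+(y-A\hat x^t).$$
Order the features by node, let $\bar A=[A_1^+;\dots;A_K^+]$, and put $B=I-\frac1K\bar AA$. The high-probability theorems of [1] are bounds on $\|B\|$.

**Lemma 1.** *Suppose every $A_k$ has rank $n$. Then $\hat x^t=\hat x:=\frac1K\bar Ay$ for all $t\ge1$, and*
$$\|B\|^2=\Big\|A^T\Big(\frac1{K^2}\sum_{k=1}^KS_k^{-1}\Big)A\Big\|. \tag{1}$$
*If $w=0$ and $\Sigma=I$, then $\sup_{\|x\|\le1}\kappa(\hat x)=\|B\|^2$. For all $x$, $w$ and $\Sigma$,*
$$\sqrt{\kappa(\hat x)}\le\sqrt{\kappa(\hat x_C)}+\sqrt{\|\Sigma\|\,(\|B\|^2-1)}\;\|\hat x_C\|. \tag{2}$$

Proof: See Section IX-B. The convergence in one step was observed in [1].

We call $\|B\|^2$ the worst-case generalization error. By (2), it also controls the loss relative to centralized learning with noise and correlated regressors.

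## IV. Arbitrary Regressors

Fix a symmetric $n\times n$ matrix $\Lambda$. The choice $\Lambda=0$ corresponds to (1), and $\Lambda=\lambda I$ to ridge regularization. For $M\succ0$ and $R\subseteq[p]$, define
$$F_R(M)=\sum_{i\in R}\frac{h_ih_i^T}{1+h_i^TM^{-1}h_i}.$$
For $L>0$, we call $M\succ0$ *$(R,L)$-feasible* if
$$M\preceq\Lambda+\frac1LF_R(M). \tag{3}$$
When $R=[p]$, we say *$L$-feasible*. Feasibility is preserved when $L$ decreases.

With equality, (3) is the Marchenko–Pastur equation for a block holding a fraction $1/L$ of the columns. Its solution gives the usual random-matrix prediction $M^{-1}$ for $(S_k+\Lambda)^{-1}$. For standard Gaussian data and $\Lambda=0$, the prediction is approximately $I/(p/L-n)$. It can fail completely for a random partitioning, as the example in Section I shows. Our main result is that a suitable partitioning always does essentially as well as predicted.

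**Theorem 1.** *Let $A\in\mathbb R^{n\times p}$ be arbitrary and $\Lambda$ symmetric. Let $K^{-1/7}\le\eta\le1/25$ and $L=(1+25\eta)K$. If $M$ is $L$-feasible, there is a partitioning such that $S_k+\Lambda\succ0$ for every $k$ and*
$$\frac1K\sum_{k=1}^K(S_k+\Lambda)^{-1}\preceq(1+2\eta)M^{-1}. \tag{4}$$
*If $\Lambda=0$, it can be chosen so that also $|I_k|\ge p/L-1/\eta$ for every $k$.*

Proof: See Section IX-C.

**Theorem 2.** *Let $\Lambda=0$ and $8\min\{K,n\}^{-1/14}\le\gamma\le1/2$. If $M$ is $(1+2\gamma)^2K$-feasible, there is a balanced partitioning into blocks of rank $n$ with*
$$\frac1K\sum_{k=1}^KS_k^{-1}\preceq M^{-1},\qquad\text{and hence}\qquad \|B\|^2\le\frac1K\|A^TM^{-1}A\|.$$

Proof: See Section IX-F.

**Remark 1.** For $\Lambda=0$, equality in (3) defines an M-estimator of scatter. By [17], it has a solution if every proper subspace $V\subset\mathbb R^n$ leaves more than $L(n-\dim V)$ columns outside. Conversely, $K$ blocks of rank $n$ can exist only if at least $K(n-\dim V)$ columns lie outside every such $V$. Thus a feasible $M$ exists under nearly the weakest possible condition.

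The leverage provides an explicit feasible matrix.

**Corollary 1.** *Every $A$ of rank $n$ has a balanced partitioning into blocks of rank $n$ with*
$$\|B\|^2\le\frac1{1-K\delta-32\min\{K,n\}^{-1/14}}, \tag{5}$$
*provided the denominator is positive.*

Proof: For every $m>0$,
$$F_{[p]}(mAA^T)\succeq\frac{m}{m+\delta}AA^T. \tag{6}$$
Take $\gamma=8\min\{K,n\}^{-1/14}$, $L=(1+2\gamma)^2K$ and $m=1/L-\delta$. Then $Km\ge1-4\gamma-K\delta>0$, and $mAA^T$ is $L$-feasible by (6). Theorem 2 gives $\|B\|^2\le1/(Km)$. $\square$

Negative $\Lambda$ gives a lower counterpart of the bound of [9], at the lower Marchenko–Pastur edge.

**Corollary 2.** *Let $\eta$ and $L$ be as in Theorem 1. If $A$ has rank $n$ and $L\delta<1$, there is a partitioning with*
$$S_k\succ\big(L^{-1/2}-\sqrt\delta\big)^2AA^T\qquad\text{for every }k.$$

Proof: Put $\lambda=(L^{-1/2}-\sqrt\delta)^2$ and $m=\sqrt{\lambda\delta}$, so that $(m+\lambda)(1+\delta/m)=1/L$. By (6), $mAA^T$ is $L$-feasible for $\Lambda=-\lambda AA^T$. Apply Theorem 1. $\square$

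## V. Isotropic Gaussian Regressors

We now show that (5) is asymptotically sharp, even if unequal block sizes are allowed.

**Theorem 3.** *Fix $K$ and $0<\delta_0<1/K$. Let $A$ have i.i.d. $\mathcal N(0,1)$ entries, with $n\to\infty$ and $n/p\to\delta_0$. Almost surely, $\delta(A)\to\delta_0$ and*
$$\liminf_{n\to\infty}\ \min\|B\|^2\ \ge\ \frac{(1-\sqrt{\delta_0})^2}{1-K\delta_0},$$
*where the minimum is over all partitionings with $|I_k|\ge n$ for every $k$.*

Proof: See Section IX-G.

Let $\mathcal E_K(A)$ be the smallest value of $\|B\|^2$ over balanced partitionings into blocks of rank $n$, or $\infty$ if there is none.

**Corollary 3.** *For every $\rho\in(0,1)$,*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{A:\ K\delta(A)\le\rho}\mathcal E_K(A)=\frac1{1-\rho}.$$
*The supremum is over all matrices with $n$ rows and rank $n$, and Gaussian matrices attain it asymptotically.*

Proof: Corollary 1 gives the upper bound. For the lower bound, apply Theorem 3 with $\delta_0\uparrow\rho/K$, and then let $K\to\infty$. $\square$

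**Remark 2.** For Gaussian data and equal blocks, the bound of [1, Thm. 1] on $\|B\|^2$ tends to $4/(1-\sqrt\rho)^2$ in the same limit. With $2n$ features per node, this is about $47$. Corollary 3 gives the value $2$ for the best partitioning, uniformly over all matrices with equal leverages.

## VI. Computing the Partitioning

The proof of Theorem 1 is not efficient. For $\Lambda\succeq0$, we can replace it by sampling, at the price of logarithmic factors.

Given $R\subseteq[p]$, $N\succeq0$ and weights $t_i\in(0,1)$, let $\mathcal D(R,N,t)$ be the law on subsets $J\subseteq R$ with
$$\mathbb P(J)\propto\det\big(N+S(J)\big)\prod_{i\in J}t_i\prod_{i\in R\setminus J}(1-t_i).$$
This is the regularized determinantal process of [7]. It can be sampled in polynomial time.

**Algorithm 1.** The input is $A,\Lambda,M,K,\eta$. Set $R_1=[p]$ and $q=\lceil36\log(20nK)\rceil$. For $k=1,\dots,K$:

1. Put $L_k=(1+5\eta)K-(1+4\eta)(k-1)$ and $t_i=1/\big(L_k(1+h_i^TM^{-1}h_i)\big)$.
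2. Draw $J^0\sim\mathcal D(R_k,\Lambda,t)$. Abort if this law is undefined.
3. Draw $J^1,\dots,J^q$ independently from $\mathcal D\big(R_k,\Lambda+S(J^0),\eta t/q\big)$.
4. Set $I_k=J^0\cup\dots\cup J^q$ and $R_{k+1}=R_k\setminus I_k$.

Finally, distribute $R_{K+1}$ arbitrarily among the nodes.

Step 2 gives the right inverse on average. Step 3 removes the small eigenvalues that could otherwise prevent concentration.

**Theorem 4.** *Let $\Lambda\succeq0$, $0<\eta\le1/8$ and $\eta^6K\ge q^5$. Let $M$ be $(1+5\eta)K$-feasible. Algorithm 1 uses polynomially many arithmetic operations, and with probability at least $4/5$ it returns a partitioning with*
$$\frac1K\sum_{k=1}^K(S_k+\Lambda)^{-1}\preceq(1+4\eta)M^{-1}.$$

Proof: See Section IX-H.

The conclusion can be checked directly, so a failed run can be repeated. For CoCoA, (6) supplies the input $M=(1/L_1-\delta)AA^T$ when $L_1\delta<1$.

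## VII. Discussions

The same matrix inequality applies when samples are partitioned. Regard $A^T$ as a fixed design with $p$ samples and $n$ unknowns, observed in uncorrelated noise of variance $\sigma^2$. The average of the $K$ local least-squares estimates has covariance $\sigma^2K^{-2}\sum_kS_k^{-1}$. By (1) and Corollary 1, some balanced split increases the variance of every linear functional by at most the factor in (5), relative to centralized least squares. For equal leverages and large $K$, this matches the relative efficiency $(p-Kn)/(p-n)$ found for random designs in [4].

The results have several limitations.

- They are asymptotic in $K$, and the constants and exponents are far from practical.
- Sharpness refers to the worst matrix of a given leverage. A particular matrix may admit a better partitioning.
- The conclusions for CoCoA concern overparameterized nodes only.
- Algorithm 1 does not enforce equal block sizes.

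## VIII. Conclusions

With many nodes, the Marchenko–Pastur law for averaged inverses can be achieved as an upper bound on every dataset by choosing the partitioning. For overparameterized CoCoA, the resulting worst-case generalization error is asymptotically $1/(1-K\delta)$, and Gaussian regressors attain it. An efficient algorithm with the dimension-free guarantee of Theorem 1 is left for future work.

## IX. Appendix

### A. Preliminaries

For a symmetric matrix $D$ and $X_1,\dots,X_m\succeq0$, define
$$\chi[D;X_1,\dots,X_m](z_0)=\prod_{i=1}^m(1+\partial_i)\,\det\Big(z_0I+D+\sum_{i=1}^mz_iX_i\Big)\Big|_{z_1=\dots=z_m=0},$$
where $\partial_i=\partial/\partial z_i$. This is the mixed characteristic polynomial of [9], with a change of sign and an offset $D$.

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. The determinant above is real stable. This property is preserved by $1+\partial_i$, and by fixing variables at real values unless the result is zero [18]. We use the following known facts.

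**(a)** The polynomial $\chi$ is monic, real-rooted and affine in each $X_i$. If $v_i$ are independent, finitely supported random vectors with $\mathbb Ev_iv_i^T=X_i$, then
$$\chi(z_0)=\mathbb E\det\Big(z_0I+D+\sum_iv_iv_i^T\Big).$$
As in [9, Sec. 4], this follows by repeated use of $\mathbb E\det(Y+v_iv_i^T)=(1+\partial_i)\det(Y+z_iX_i)|_{z_i=0}$.

**(b)** If $X_i$ is a convex combination of positive semi-definite matrices, it can be replaced by one of them without increasing the largest root of $\chi$. Indeed, by (a), all convex combinations of the resulting polynomials are real-rooted, so they have a common interlacing [9, Sec. 3].

**(c)** A point $z$ is *above the roots* of $f$ if $f(z')>0$ for all $z'\ge z$ coordinatewise. Let $f$ be real stable and $\Phi_f^j=\partial_jf/f$. Above the roots, $\Phi_f^j$ is nonnegative, and it is nonincreasing and convex in each coordinate [9, Sec. 5].

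**(d)** Deleting the same row and column from $D$ and all $X_i$ does not increase the largest root of $\chi$. To see this, let $\chi^-$ be the polynomial after deletion. By (a), adding $s$ to the corresponding diagonal entry of $D$ gives $\chi+s\chi^-$, which is real-rooted for every real $s$. By the Hermite–Kakeya–Obreschkoff theorem [18], $\chi^-$ interlaces $\chi$.

**(e)** Let $Z=N+\sum_{i\in R}t_ih_ih_i^T\succ0$ and $J\sim\mathcal D(R,N,t)$. By [7],
$$\mathbb E\,(N+S(J))^{-1}\preceq Z^{-1}.$$
Moreover, $J$ is distributed as the union of two independent sets. The first contains each $i$ independently with probability $t_i$. The second is determinantal with marginal kernel $P_{ij}=\sqrt{t_it_j}\,h_i^TZ^{-1}h_j$. In particular, $\mathbb P(i\in J)\le t_i+P_{ii}$.

The vectors $\sqrt{t_i}Z^{-1/2}h_i$, together with the columns of $Z^{-1/2}N^{1/2}$, have outer products summing to $I$. Hence $P$ is a principal submatrix of a projection of rank $n$. By the sequential sampler of [19], the second set can be generated in $n$ draws, where draw $j$ selects $i$ with conditional probability at most $P_{ii}/(n-j+1)$.

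**(f)** Let $\Delta_j$ be symmetric $n\times n$ martingale differences with $\|\Delta_j\|\le c$ and $\|\sum_j\mathbb E_{j-1}\Delta_j^2\|\le v$ almost surely. The matrix Freedman inequality [20] gives
$$\mathbb P\Big(\exists k:\ \lambda_{\max}\Big(\sum_{j\le k}\Delta_j\Big)\ge s\Big)\le n\exp\Big(-\frac{s^2}{2v+cs}\Big).$$

### B. Proof of Lemma 1

Since $A\bar A=KI$, the first iterate satisfies $A\hat x=y$, and later updates vanish. The matrix $\Pi=\frac1K\bar AA$ is idempotent of rank $n$, with $0<n<p$. Hence $\|I-\Pi\|=\|\Pi\|$ [21]. Together with $\bar A^T\bar A=\sum_kS_k^{-1}$, this gives (1). If $w=0$, then $x-\hat x=Bx$, which gives the worst-case error.

Finally, $\hat x=\Pi\hat x_C$, and $\hat x-\hat x_C\in\ker A$ is orthogonal to $\hat x_C$. Thus $\|\hat x-\hat x_C\|^2\le(\|\Pi\|^2-1)\|\hat x_C\|^2$. The triangle inequality gives (2). $\square$

### C. Proof of Theorem 1

We first state a rounding lemma. It adapts the multivariate barrier argument of [9] to the lower end of the spectrum.

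**Lemma 2.** *For $i\in[m]$ and $k$ in a finite set, let $X_{ik}\succeq0$ and $t_{ik}>0$. Let $D$ be symmetric, with $N=D+\sum_{i,k}t_{ik}X_{ik}\succ0$. Put*
$$\tau_i=\sum_kt_{ik},\qquad \ell_i=\sum_kt_{ik}\operatorname{tr}(N^{-1}X_{ik}).$$
*Suppose that, for every $i$,*
$$\ell_i<1,\qquad \tau_i+\frac{\ell_i}{1-\ell_i}\le1. \tag{7}$$
*Then there are choices $k(i)$ for which $\chi[D;X_{1k(1)},\dots,X_{mk(m)}]$ has only negative roots.*

Proof: See Section IX-D.

Condition (7) forces $\ell_i<1/2$. Using it for all nodes at once would lose a constant factor and stop at $K\delta=1/2$. However, $\ell_i/(1-\ell_i)$ exceeds $\ell_i$ only by a second-order term. We therefore serve a small batch of nodes at a time, in the spirit of Rödl's nibble [22], while keeping the unused columns feasible.

**Lemma 3.** *Let $K^{-1/7}\le\eta\le1/25$ and $b=\lceil\eta^2K\rceil$. Let $M$ be $(R,L)$-feasible, where $\eta K\le L\le2K$ and $|R|\ge L$. There are a partitioning $R=I_0\cup I_1\cup\dots\cup I_b$ and a positive $L'\in[L-b-24\eta^3K,\,L]$ such that:*

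1. *$S(I_k)+\Lambda\succ0$ for $k\ge1$, and $\sum_{k=1}^b(S(I_k)+\Lambda)^{-1}\preceq\frac b{1-\eta}M^{-1}$;*
2. *some $M'\succeq(1-\eta^4)M$ is $(I_0,L')$-feasible, and $|I_0|/L'\ge|R|/L$;*
3. *if $\Lambda=0$, then $|I_k|\ge|R|/L-1/\eta$ for $k\ge1$.*

Proof: See Section IX-E.

We now prove Theorem 1. If $\Lambda=0$, multiplying (3) by $M^{-1}$ and taking traces gives
$$p\ge nL. \tag{8}$$
For other $\Lambda$, we append zero columns if necessary so that $p\ge L$, and delete them at the end.

Apply Lemma 3 a total of $\lceil K/b\rceil$ times, starting with $R=[p]$ and continuing each time with $(I_0,L',M')$. Before any application, at most $\eta^{-2}$ applications have occurred, and they have produced fewer than $K$ blocks. The current value of $L$ is therefore at least
$$(1+25\eta)K-K-24\eta K=\eta K,$$
and it is at most $2K$. The ratio $|R|/L$ never decreases, so the hypotheses remain valid. The current feasible matrix is at least $(1-\eta^4)^{\eta^{-2}}M\succeq(1-\eta^2)M$.

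We obtain between $K$ and $(1+2\eta^2)K$ disjoint blocks. The sum of the matrices $(S_k+\Lambda)^{-1}$ over these blocks is at most
$$\frac{(1+2\eta^2)K}{(1-\eta)(1-\eta^2)}M^{-1}\preceq(1+2\eta)KM^{-1}.$$
Keep $K$ of the blocks and add all other columns to them. This can only decrease the inverses and increase the sizes. Thus (4) holds, and the size bound follows from item 3. $\square$

### D. Proof of Lemma 2

Put $X_i=\sum_k(t_{ik}/\tau_i)X_{ik}$. By (b), it suffices to show that $\chi[D;X_1,\dots,X_m]$ has only negative roots. Define
$$f_0=\det\Big(z_0I+D+\sum_iz_iX_i\Big),\qquad f_i=(1+\partial_i)f_{i-1}.$$
Let $z^i$ have coordinates $0,\dots,i$ equal to zero, and coordinate $j$ equal to $\tau_j$ for $j>i$.

We claim that $z^i$ is above the roots of $f_i$, and that $\Phi^j_{f_i}(z^i)\le\ell_j/\tau_j$ for $j>i$. For $i=0$, this follows from $N\succ0$ and the definition of $\ell_j$.

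Assume the claim for $i-1$, and write $f=f_{i-1}$. For any $z\ge z^{i-1}$, the polynomial $s\mapsto f(z+se_i)$ is real-rooted and positive for $s\ge0$. Write its roots, if any, as $-r_a<0$. By (c),
$$\sum_a\frac1{r_a}=\Phi_f^i(z)\le\frac{\ell_i}{\tau_i}.$$
Thus $\tau_i\le\ell_ir_a<r_a$ for every $a$, and so $f(z-\tau_ie_i)>0$. Hence $z^i$ is above the roots of $f$. It is then also above the roots of $f_i=f\cdot(1+\Phi_f^i)$.

Taking $z=z^{i-1}$ gives
$$\Phi_f^i(z^i)=\sum_a\frac1{r_a-\tau_i}\le\frac{\ell_i}{\tau_i(1-\ell_i)}.$$
By (7), it follows that $1/(1+\Phi_f^i(z^i))\ge\tau_i$. For $j>i$, monotonicity and convexity in (c) now yield
$$\Phi^j_{f_i}(z^i)=\Phi_f^j(z^i)+\frac{\partial_i\Phi_f^j(z^i)}{1+\Phi_f^i(z^i)}\le\Phi_f^j(z^i)+\tau_i\,\partial_i\Phi_f^j(z^i)\le\Phi_f^j(z^{i-1}).$$
This proves the claim. For $i=m$, the origin is above the roots of $f_m$, so $\chi(z_0)>0$ for all $z_0\ge0$. $\square$

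### E. Proof of Lemma 3

**1) Normalization.** The map $M\mapsto\Lambda+F_R(M)/L$ is continuous, monotone and bounded above by $\Lambda+S(R)/L$. Its iterates from a feasible $M$ increase to a fixed point. Replacing $M$ by this fixed point strengthens the conclusions, so we may assume equality in (3).

Replacing $h_i$ by $M^{-1/2}h_i$ and $\Lambda$ by $M^{-1/2}\Lambda M^{-1/2}$, we may also assume $M=I$. Put
$$\alpha_i=\|h_i\|^2,\qquad t_i=\frac1{L(1+\alpha_i)},\qquad u_i=\frac{h_i}{\sqrt{1+\alpha_i}}.$$
Then $\|u_i\|\le1$ and
$$\sum_{i\in R}t_ih_ih_i^T=\frac1L\sum_{i\in R}u_iu_i^T=I-\Lambda. \tag{9}$$
Set
$$\theta=\eta^4,\qquad c=\frac{1-\eta}b,\qquad r=1-\frac{b+23\eta^3K}L,\qquad L'=(1-\theta)rL.$$
Since $b\le2\eta^2K$ and $\eta K\le L\le2K$, we have $r>0$, and $L'$ lies in the stated interval.

**2) The rounding problem.** Each column has options $k=0,1,\dots,b$, where option $0$ leaves it unused. We work in the orthogonal sum of three spaces:

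- a node space $\mathbb R^b\otimes\mathbb R^n$;
- a remainder space $\mathbb R^n$;
- a counting space with orthonormal basis $g_0,\dots,g_b$.

For $k\ge1$, let $v_{ik}=e_k\otimes h_i$ in the node space, with weight $t_{ik}=t_i$. Let $v_{i0}=u_i$ in the remainder space, with weight $t_{i0}=r$. Put $X_{ik}=v_{ik}v_{ik}^T+g_kg_k^T$.

Define a block-diagonal matrix $D$ by the following table. The last column lists the blocks of $N=D+\sum t_{ik}X_{ik}$, computed from (9).

| Space | Block of $D$ | Block of $N$ |
|---|---|---|
| Nodes | $I_b\otimes\Lambda-cJ_b\otimes I$ | $(I_b-cJ_b)\otimes I$ |
| Remainder | $-rL((1-\theta)I-\Lambda)$ | $\theta rL\,I$ |
| $g_k$, $k\ge1$ | $1/\eta-\sum_it_i$ | $1/\eta$ |
| $g_0$ | $-(1-\theta)r\lvert R\rvert$ | $\theta r\lvert R\rvert$ |

The matrix $I_b-cJ_b$ has the eigenvalue $\eta$ once and the eigenvalue $1$ with multiplicity $b-1$. Thus $N\succ0$ and
$$\ell_i=\Big(b-1+\frac1\eta\Big)t_i\alpha_i+\frac{\|u_i\|^2}{\theta L}+b\eta t_i+\frac1{\theta|R|}.$$
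Using $t_i(1+\alpha_i)=1/L$, $|R|\ge L$ and $\eta^7K\ge1$, we obtain
$$bt_i+\ell_i\le\frac{b+1/\eta+b\eta+2/\theta}L\le\frac{b+5\eta^3K}L\le\frac{3\eta^2K}L\le3\eta .$$
Consequently,
$$\frac{\ell_i}{1-\ell_i}\le\ell_i+2\ell_i^2\le\ell_i+\frac{18\eta^3K}L.$$
Since $\tau_i=r+bt_i$, condition (7) holds. Lemma 2 gives choices $k(i)$ for which $\chi$ has only negative roots. Let $I_k=\{i:k(i)=k\}$.

**3) The spectral conclusions.** The matrix $X_{ik}$ is the average of the two matrices $(v_{ik}\pm g_k)(v_{ik}\pm g_k)^T$. By (b) and (a), there are signs $\sigma_i$ such that
$$D+\sum_{i\in R}(v_{ik(i)}+\sigma_ig_{k(i)})(v_{ik(i)}+\sigma_ig_{k(i)})^T\succ0.$$
The diagonal blocks of this matrix do not depend on the signs. On the node space, we get
$$Y:=\bigoplus_{k=1}^b\big(S(I_k)+\Lambda\big)-cJ_b\otimes I\succ0. \tag{10}$$
In particular, every $S(I_k)+\Lambda$ is positive definite. Write $J_b\otimes I=EE^T$ with $E=[I;\dots;I]$. By the Schur complement criterion, (10) implies $c\sum_{k\ge1}(S(I_k)+\Lambda)^{-1}\prec I$. This is item 1.

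Let $M'=(1-\theta)I$. The remainder block gives $\sum_{i\in I_0}u_iu_i^T\succ rL(M'-\Lambda)$. Therefore
$$F_{I_0}(M')\succeq(1-\theta)\sum_{i\in I_0}u_iu_i^T\succeq L'(M'-\Lambda).$$
The coordinate $g_0$ gives $|I_0|>(1-\theta)r|R|=L'|R|/L$. This proves item 2.

**4) The block sizes.** Let $\Lambda=0$ and fix $k\ge1$. The diagonal entry at $g_k$ gives only $|I_k|>\sum_it_i-1/\eta$, which falls short of item 3 by $n$. We recover this term from $\chi$ itself. A related gain for upper bounds appears in [13, Thm. 2.14].

Delete all counting coordinates except $g_k$. By (d), the resulting monic polynomial has only negative roots, so it is positive at zero. Evaluate it using (a), with independent uniform signs $\sigma_i$. The Schur determinant formula gives
$$0<\det(Y)\Big(\frac1\eta-\sum_{i\in R}t_i+|I_k|-\sum_{i\in I_k}v_{ik}^TY^{-1}v_{ik}\Big),$$
where we have cancelled the positive determinant of the remainder block. The cross terms vanish on averaging over the signs.

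By (10), $0\prec Y\preceq\bigoplus_{j=1}^bS(I_j)$. The last sum is therefore at least $\sum_{i\in I_k}h_i^TS(I_k)^{-1}h_i=n$. Taking traces in (9) gives $n=\sum_it_i\alpha_i$. Hence
$$|I_k|>\sum_{i\in R}t_i(1+\alpha_i)-\frac1\eta=\frac{|R|}L-\frac1\eta .\qquad\square$$

### F. Proof of Theorem 2

We construct slightly too many blocks and discard the large ones. Put
$$\eta=\gamma^2/52,\qquad K'=\lceil(1+\gamma)K\rceil,\qquad L=(1+25\eta)K'.$$
Then $\max\{K^{-1/7},n^{-1/2}\}\le\eta\le1/25$ and $L\le(1+2\gamma)K$.

By monotonicity of $F_{[p]}$, the matrix $(1+2\gamma)M$ is $(1+2\gamma)K$-feasible, hence $L$-feasible. Theorem 1 gives $K'$ blocks with
$$\sum_{k=1}^{K'}S_k^{-1}\preceq\frac{(1+2\eta)K'}{1+2\gamma}M^{-1}\preceq KM^{-1}.$$
By (8), $p/L\ge n\ge\eta^{-2}$. Every block therefore has size at least $(1-\eta)p/L\ge(1-26\eta)p/K'$.

The total excess over this last bound is $26\eta p$. A block larger than $p/K$ has excess greater than $p/K-p/K'\ge\gamma p/K'$. Hence there are at most $26\eta K'/\gamma\le\gamma K$ such blocks.

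At least $K$ blocks thus have size at most $\lfloor p/K\rfloor$. Keep $K$ of them, and use all other columns to complete a balanced partitioning. The sum of inverses can only decrease. The bound on $\|B\|$ follows from (1). $\square$

### G. Proof of Theorem 3

Each leverage has the $\mathrm{Beta}(n/2,(p-n)/2)$ law. Chi-squared tail bounds and a union bound give $\delta(A)\to\delta_0$ almost surely. Also, $\lambda_{\min}(AA^T)/n\to(1-\sqrt{\delta_0})^2/\delta_0$ almost surely [23].

For $s>0$ and $|R|\ge n$, let $T_s(R)=\operatorname{tr}(S(R)+nsI)^{-1}$. This is the average of the Lipschitz function $\sigma\mapsto1/(\sigma^2+s)$ over the $n$ singular values of the corresponding submatrix of $A/\sqrt n$. By Mirsky's inequality, it is a $(C_s/n)$-Lipschitz function of $A$ in the Frobenius norm. Gaussian concentration gives
$$\mathbb P\Big(\max_R|T_s(R)-\mathbb ET_s(R)|>\epsilon\Big)\le2^{p+1}e^{-n^2\epsilon^2/(2C_s^2)}.$$
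Almost surely, this maximum therefore tends to zero for every rational $s>0$.

Fix an outcome with all these properties and any sequence of admissible partitionings. From any subsequence we can extract a further one on which $|I_k|/n\to c_k\ge1$, where $\sum_kc_k=1/\delta_0$.

For deterministic $R$, the expectation $\mathbb ET_s(R)$ depends only on $n$ and $|R|$. By the Marchenko–Pastur theorem [23], it converges when $|R|/n\to c_k$. Its limit increases to $1/(c_k-1)$ as $s\downarrow0$, with the value $\infty$ if $c_k=1$. Hence $\liminf\operatorname{tr}S_k^{-1}\ge1/(c_k-1)$.

The matrix in (1) has rank $n$, so its norm is at least its trace divided by $n$. Therefore
$$\liminf\|B\|^2\ge\frac{(1-\sqrt{\delta_0})^2}{\delta_0K^2}\sum_{k=1}^K\frac1{c_k-1}\ge\frac{(1-\sqrt{\delta_0})^2}{1-K\delta_0},$$
where the last step uses convexity. $\square$

### H. Proof of Theorem 4

Normalize $M=I$, and define $\alpha_i$ and $u_i$ as in Section IX-E. Put
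$$U(R)=\sum_{i\in R}u_iu_i^T,\qquad Y_k=U(R_k)/L_k,\qquad H=Y_1+I.$$
Write $\|X\|_H=\|H^{-1/2}XH^{-1/2}\|$. We have $\eta K\le L_k\le2K$ for $k\le K+1$. Also, $\|u_iu_i^T\|_H\le1$ and $\|U([p])\|_H\le2K$.

Stop the analysis at the first $k$ for which
$$Y_k\succeq Y_1-\eta H \tag{11}$$
fails, and set all later martingale increments to zero. Before that time, $\Lambda\succeq0$ and $\Lambda+Y_1\succeq I$ give $\Lambda+Y_k\succeq(1-2\eta)I$. Below, $\mathbb E_k$ is conditional on the history before iteration $k$, and $G_k=(\Lambda+S(I_k))^{-1}$.

**1) Conditional means.** By (e),
$$\mathbb E_kG_k\preceq\mathbb E_k(\Lambda+S(J^0))^{-1}\preceq(1-2\eta)^{-1}I. \tag{12}$$
The inclusion bound in (e) for $J^0$ is at most $1/((1-2\eta)L_k)$.

Put $\epsilon=\eta/q$. In Step 3, the matrix in (e) is $Z=\Lambda+S(J^0)+\epsilon Y_k$. It satisfies both $Z\succeq(\epsilon/2)I$ and $Z\succeq\Lambda+S(J^0)$. Thus the inclusion bound $\epsilon t_i(1+h_i^TZ^{-1}h_i)$ is always at most $2/L_k$. By (12), its mean is at most $\epsilon/((1-2\eta)L_k)$. Summing over the $q+1$ samples gives
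$$\mathbb E_kU(I_k)\preceq\frac{1+\eta}{1-2\eta}Y_k\preceq(1+4\eta)Y_k. \tag{13}$$

**2) Bounds for one block.** For $j\ge1$, let
$$Q_j=\Lambda+S(J^0)+S(J^j),\qquad T_j=\big(I+\tfrac\epsilon2Q_j^{-1}\big)^{-1}.$$
Given the history and $J^0$, the $T_j$ are independent and lie between $0$ and $I$. By (e) and operator convexity of the inverse, their means are at least $I/2$.

By (f), their average is at least $I/4$ except with probability $ne^{-q/36}\le1/(20K)$. Since $T_j\preceq(2/\epsilon)Q_j\preceq(4/\epsilon)G_k^{-1}$, this event implies
$$\|G_k\|\le16q/\eta. \tag{14}$$

Next, reveal the independent inclusions and the determinantal draws in (e) one at a time, over all $q+1$ samples. The conditional means of the selected matrices $u_iu_i^T$ sum to at most
$$(q+1)(1+\log n)\frac2{L_k}U(R_k),$$
whose $H$-norm is at most $q^2/\eta$. After conjugation by $H^{-1/2}$, each summand lies between $0$ and $I$, so the predictable variance obeys the same bound. By (f), except with probability $1/(20K)$,
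$$\|U(I_k)\|_H\le2q^2/\eta. \tag{15}$$
Let $\Omega_k$ be the event that (14) and (15) hold. With probability at least $9/10$, it occurs at every iteration before stopping.

**3) Summation over blocks.** Put $V_k=U(I_k)\mathbf 1_{\Omega_k}$. On $\Omega_k$, (13) gives
$$Y_k-Y_{k+1}=\frac{U(I_k)-(1+4\eta)Y_k}{L_{k+1}}\preceq\frac{V_k-\mathbb E_kV_k}{L_{k+1}}.$$
The matrices on the right are martingale differences with $H$-norm at most $c=2q^2/(\eta^2K)$. Apply (f) with $v=Kc^2$ and $s=\eta$. All their partial sums are at most $\eta H$, except with probability
$$n\exp\big(-\eta^6K/(10q^4)\big)\le ne^{-q/10}\le1/20.$$
On these events, (11) never fails.

The martingale differences $(G_k\mathbf 1_{\Omega_k}-\mathbb E_k[G_k\mathbf 1_{\Omega_k}])/K$ have norm at most $16q/(\eta K)\le c$. Their sum is likewise at most $\eta I$, except with probability $1/20$. By (12), with probability at least $4/5$,
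$$\frac1K\sum_{k=1}^KG_k\preceq\Big(\frac1{1-2\eta}+\eta\Big)I\preceq(1+4\eta)I.$$
Distributing $R_{K+1}$ only decreases the left side. The algorithm calls the sampler in (e) $K(q+1)$ times, so its cost is polynomial. $\square$
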